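# When does it pay to rotate? Optimal covariance paths between commuting matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covariance paths that minimize Ning's weighted-least-squares cost, in which the skew-symmetric part of the system matrix has weight $\epsilon>0$. Commuting endpoints are joined by a stationary path with fixed eigenvectors, and we ask when this path is a global minimizer. Let $\omega$ be the largest product of the initial and final gaps in log standard deviation, over all pairs of modes that exchange order. We prove that the path is optimal, in every dimension, if $\omega\le\frac{\epsilon}{1+\epsilon}\log 2$. The constant $\log2$ cannot be increased for any $\epsilon$. When the weakest initial mode is the strongest final mode, we find the best constant in each dimension. It equals one up to dimension 10 and then decreases to $\log 2$. Consequently, for every $\epsilon$ and every dimension $n\ge11$, there are endpoints for which the path is a strict local minimizer and is optimal for every proper subset of the modes, yet a joint rotation is cheaper.

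## I. Introduction

Time-varying covariance matrices arise in tracking, in diffusion imaging and in the analysis of brain networks. Ning [1] models them as state covariances of $\dot{\boldsymbol x}_t=A_t\boldsymbol x_t$ and interpolates $P_0,P_1\in\mathbb S^n_{++}$ by solving

$$
\min_{P_t,A_t}\Big\{\int_0^1\big(\|(A_t)_{\rm s}\|^2+\epsilon\|(A_t)_{\rm a}\|^2\big)dt\ \Big|\ \dot P_t=A_tP_t+P_tA_t',\ P_0,P_1\text{ given}\Big\}.\tag{1}
$$

Here $A_{\rm s}$ and $A_{\rm a}$ are the symmetric and skew-symmetric parts of $A$, and $\epsilon>0$. Since a non-symmetric $A_t$ is read as a directed interaction, it matters when (1) produces a rotation although the endpoints share their eigenvectors.

Let $n\ge2$, and write commuting endpoints in a common eigenbasis as

$$
P_0=e^{2X},\quad P_1=e^{2Y},\qquad X=\operatorname{diag}(x_i),\quad Y=\operatorname{diag}(y_i).
$$

We call the coordinates *modes*, and we call $P_0^{1-t}P_1^t$ the *straight path*. It satisfies the stationarity conditions of [1, Proposition 4] for every $\epsilon$. Nevertheless, a $2\times2$ experiment in [1] finds rotating solutions when $\epsilon$ is below approximately $0.13$. The uniqueness condition of [1, Theorem 2] depends on the extreme eigenvalues and does not locate this transition.

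The aim of this work is to find out whether, in higher dimensions, the decision to rotate is made two modes at a time. Define

$$
\kappa:=\frac{\epsilon}{1+\epsilon},\qquad \omega:=\max_{i,j}\,(x_i-x_j)(y_j-y_i)\ge0 .
$$

We say that two modes *cross* if their term in this maximum is positive. We show that the straight path is a global minimizer whenever $\omega\le\kappa\log2$, regardless of the dimension and the condition numbers, and that $\log2$ is the best such constant. Thus pairs decide the question up to a universal factor. They do not decide it exactly, and neither do subsets of any fixed size.

The paper is organized as follows. Section II derives the threshold for local optimality and reduces global optimality to a trace inequality. Section III proves that inequality. Section IV treats the dependence on the dimension and constructs the extremal rotations. Section V revisits the experiment of [1], and Section VI discusses related work and limitations.

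For notation, $\mathbb S^n_{++}$ is the set of positive definite matrices. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of Frobenius, and $M_{\mathcal I\mathcal J}$ is a submatrix of $M$. All matrices are real, and $K$ is always skew-symmetric. The Fisher–Rao distance is ${\rm d}(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|$.

## II. Covariance paths in a rotating frame

### A. A static form of the cost

Define $\Phi(K):=\frac14{\rm d}(P_0,e^KP_1e^{-K})^2$. The following proposition identifies (1) as a Cheeger deformation [6] of the Fisher–Rao metric.

**Proposition 1.** *The optimal value of (1) is $\min_K\{\Phi(K)+\kappa\|K\|^2\}$.*

*Proof.* In an eigenbasis of $P$, the constraint reads $\dot P_{ij}=(\lambda_i+\lambda_j)(A_{\rm s})_{ij}+(\lambda_j-\lambda_i)(A_{\rm a})_{ij}$. Hence the least value of the integrand is

$$
\sum_{i,j}\frac{\dot P_{ij}^2}{(\lambda_i+\lambda_j)^2+(\lambda_i-\lambda_j)^2/\epsilon}
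=\sum_{i,j}\frac{\dot P_{ij}^2}{4\lambda_i\lambda_j+(\lambda_i-\lambda_j)^2/\kappa}.\tag{2}
$$

This is also the least value of $\frac14\operatorname{tr}(P^{-1}VP^{-1}V)+\kappa\|\Omega\|^2$ over splittings $\dot P=V+\Omega P-P\Omega$ with $\Omega'=-\Omega$.

Take the optimal splitting along a path and solve $\dot R_t=\Omega_tR_t$ with $R_0=I$. The path $R_t'P_tR_t$ has velocity $R_t'V_tR_t$. If $K$ is a logarithm of $R_1'$ of least norm, the cost is therefore at least

$$
\Phi(K)+\kappa\int_0^1\|\Omega_t\|^2dt\ \ge\ \Phi(K)+\kappa\|K\|^2.\tag{3}
$$

Conversely, given $K$, let $Q_t$ be the Fisher–Rao geodesic from $P_0$ to $e^KP_1e^{-K}$. Then $e^{-tK}Q_te^{tK}$ costs at most $\Phi(K)+\kappa\|K\|^2$. ∎

The straight path costs $\Phi(0)=\|X-Y\|^2$. Thus it is a global minimizer if and only if

$$
\kappa\ \ge\ \kappa_{\rm glob}:=\sup_{K\neq0}\frac{\Phi(0)-\Phi(K)}{\|K\|^2}.
$$

If $\kappa>\kappa_{\rm glob}$, it is the unique minimizer, because (3) then forces $K=0$ and $\Omega_t=0$.

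### B. On local optimality

Let $\kappa_{\rm loc}$ be the maximum over crossing pairs of

$$
\frac{p+q}{\coth p+\coth q},\qquad p=|x_i-x_j|,\quad q=|y_i-y_j|,\tag{4}
$$

with $\kappa_{\rm loc}=0$ if no pair crosses. Since $1/p<\coth p<1/p+p/3$, for $\omega>0$ we have

$$
\frac1\omega\le\frac1{\kappa_{\rm loc}}\le\frac1\omega+\frac13.\tag{5}
$$

**Proposition 2.** *In the $H^1$ topology, the straight path is a strict local minimizer if $\kappa>\kappa_{\rm loc}$, and it is not a local minimizer if $\kappa<\kappa_{\rm loc}$. Moreover, $\kappa_{\rm loc}\le\kappa_{\rm glob}$.*

*Proof.* The smooth function $\Phi$ is unchanged when $K$ is conjugated by a diagonal sign matrix. Hence its gradient at $0$ vanishes, and its Hessian is diagonal in the coordinates $K_{ij}$, $i<j$.

Let $K$ generate a rotation by $\theta$ in the plane $(i,j)$, so that $\|K\|^2=2\theta^2$. Computing the trace and determinant of the corresponding block of $P_0^{-1}e^KP_1e^{-K}$ gives $\Phi=\text{const}+\rho^2/2$, where

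$$
\cosh\rho=\cosh(x_i-x_j-y_i+y_j)+2\sinh(x_i-x_j)\sinh(y_i-y_j)\sin^2\theta.\tag{6}
$$

As $\theta\to0$, the ratio $(\Phi(0)-\Phi(K))/\|K\|^2$ tends to (4) for a crossing pair, and to a nonpositive number otherwise.

It remains to pass from $K$ to paths. The optimal $\Omega_t$ vanishes on the straight path, so nearby paths have small $K$ in (3). Conversely, small $K$ gives a nearby path in the proof of Proposition 1. ∎

### C. Reduction to a trace inequality

For $U=e^K$, define the *gain*

$$
G(U):=\operatorname{tr}(XUYU')-\operatorname{tr}(XY)=\sum_{i,j}U_{ij}^2\,x_i(y_j-y_i).
$$

The scaling $(X,Y)\mapsto(\delta X,Y/\delta)$ changes neither $G$ nor $\omega$.

**Lemma 1.** *We have $\Phi(0)-\Phi(K)\le2G(e^K)$. If the $y_j$ are distinct, then under the above scaling the left side tends to the right side as $\delta\downarrow0$.*

*Proof.* The inequality ${\rm d}(P,Q)\ge\|\log P-\log Q\|$ [7, Theorem 6.1.4] gives $\Phi(K)\ge\|X-UYU'\|^2$, which is the first claim.

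For the second, order $y_1>\dots>y_n$. After scaling, $\Phi(K)=\sum_k\log^2\mathrm{sv}_k$, where $\mathrm{sv}_k$ are the singular values of $e^{-\delta X}Ue^{Y/\delta}$ in decreasing order. In the $k$th exterior power of this matrix, the column indexed by $\{1,\dots,k\}$ dominates the others exponentially in $1/\delta$. Its squared norm is $e^{2(y_1+\dots+y_k)/\delta}$ times the leading $k\times k$ minor of $U'e^{-2\delta X}U$. Therefore

$$
\log\mathrm{sv}_k=y_k/\delta-\delta(U'XU)_{kk}+O(\delta^2),
$$

and $\Phi(K)=\|Y\|^2/\delta^2-2\operatorname{tr}(XUYU')+O(\delta)$. ∎

## III. A dimension-free condition for global optimality

In this section, $\ell:=2\log2=1.386\ldots$ and $N:=I-U$. Note that $2N_{\rm s}=N'N$ is positive semidefinite. We will prove that $\ell\,G(U)\le\omega\|K\|^2$. We first bound $\|K\|^2$ from below using an arbitrary partition of the modes. We then choose a random partition adapted to the endpoints.

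### A. Two inequalities for orthogonal matrices

**Lemma 2.** *Partition the indices into three sets, labelled $1,2,3$. Then $\|U_{13}\|\le\|U_{31}\|+\|(N_{22})_{\rm s}\|$.*

*Proof.* After appending an identity block, we may assume that sets 1 and 3 have equal size. Write the principal submatrix on their union in polar form $T=O(I-Z)$, with $O$ orthogonal and $Z\succeq0$.

By the CS decomposition [8, Section VII.1], we can multiply $T$ on both sides by block-diagonal orthogonal matrices so that

$$
O=\begin{bmatrix}\cos\Psi&\sin\Psi\\-\sin\Psi&\cos\Psi\end{bmatrix},\quad\text{which commutes with}\quad J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
$$

This preserves $\|T_{13}\|$, $\|T_{31}\|$ and the eigenvalues of $Z$. Both off-diagonal blocks of $T-JTJ'=O(JZJ'-Z)$ equal $T_{13}+T_{31}$. Since $\langle Z,JZJ'\rangle\ge0$, it follows that $\|T_{13}+T_{31}\|\le\|Z\|$.

By orthogonality of $U$, the matrices $T$ and $U_{22}$ have the same singular values below one. The $k$th largest eigenvalue of $(U_{22})_{\rm s}$ is at most the $k$th largest singular value of $U_{22}$ [8, Proposition III.5.1]. Thus $\|Z\|\le\|(N_{22})_{\rm s}\|$. ∎

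Let $e^{i\psi_k}$, $|\psi_k|\le\pi$, be the eigenvalues of $U$. The Fourier series of $\psi^2$ gives $\int_0^1\log|1+te^{i\psi}|\,dt/t=\pi^2/12-\psi^2/4$. Hence

$$
\|K\|^2\ \ge\ \sum_k\psi_k^2=4\int_0^1\log\frac{(1+t)^n}{\det(I+tU)}\,\frac{dt}t,\tag{7}
$$

with equality when $K$ is a logarithm of least norm.

Given a partition $\mathcal H\cup\mathcal L$ of the indices and $0<t<1$, set

$$
T=U_{\mathcal{LL}},\qquad W=(I+tT)^{-1}U_{\mathcal{LH}},\qquad\Theta=U_{\mathcal{HH}}-tU_{\mathcal{HL}}W.
$$

The matrix $\Theta$ is the classical transfer function of a lossless system [9]. Direct computation gives

$$
\det(I+tU)=\det(I+tT)\det(I+t\Theta),\qquad
U\begin{bmatrix}I\\-tW\end{bmatrix}=\begin{bmatrix}\Theta\\W\end{bmatrix}.\tag{8}
$$

In particular, $\Theta'\Theta=I-(1-t^2)W'W$.

**Lemma 3.** *For every partition and all weights $a_i>0$,*

$$
\begin{aligned}
\|K\|^2\ge{}&\ell\|N\|^2-(\ell-1)\sum_{i,j\in\mathcal L}\frac{a_i}{a_j}N_{ij}^2-\frac12\|N_{\mathcal{HH}}\|^2\\
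&-\sum_{i\in\mathcal H,\,j\in\mathcal L}\Big(0.26\,(N_{ij}^2+N_{ji}^2)+0.4\,|N_{ij}N_{ji}|\Big).
\end{aligned}
$$

*Proof.* A matrix $M$ of size $d$ satisfies $-\log\big((\det M)^2\big)\ge d-\|M\|^2$. Taking $M=I-\frac t{1+t}S$ gives

$$
\frac2t\log\frac{(1+t)^d}{|\det(I+t(I-S))|}\ \ge\ \frac{2\operatorname{tr}S}{1+t}-\frac{t\|S\|^2}{(1+t)^2}.\tag{9}
$$

We apply (9) to the two factors in (8).

For the first factor, let $S_{ij}=\sqrt{a_i/a_j}\,N_{ij}$ for $i,j\in\mathcal L$. This matrix is similar to $I-T$. The contribution to (7) is at least

$$
2\ell\operatorname{tr}N_{\mathcal{LL}}-(\ell-1)\sum_{i,j\in\mathcal L}\frac{a_i}{a_j}N_{ij}^2.\tag{10}
$$

For the second factor, let $S=I-\Theta$. Then $2\operatorname{tr}S=\|S\|^2+(1-t^2)\|W\|^2$, so the right side of (9) equals

$$
\frac{\|S\|^2}{(1+t)^2}+(1-t)\|W\|^2.\tag{11}
$$

Put $\alpha=\|N_{\mathcal{HH}}\|^2$, $\gamma=\|U_{\mathcal{LH}}\|^2=\|U_{\mathcal{HL}}\|^2$ and $\chi=\operatorname{tr}(U_{\mathcal{HL}}U_{\mathcal{LH}})$. Taking traces in $S=N_{\mathcal{HH}}+tU_{\mathcal{HL}}W$ and in $I=U_{\mathcal{HH}}'\Theta+U_{\mathcal{LH}}'W$, and eliminating $\operatorname{tr}S$, we obtain

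$$
\langle N_{\mathcal{HH}},S\rangle+\langle U_{\mathcal{LH}}-tU_{\mathcal{HL}}',W\rangle=2\operatorname{tr}N_{\mathcal{HH}}=\alpha+\gamma .
$$

By completing squares, for any scalar $\mu$ the expression (11) is at least

$$
2\mu(\alpha+\gamma)-\mu^2(1+t)^2\alpha-\frac{\mu^2}{1-t}\big((1+t^2)\gamma-2t\chi\big).
$$

Choose $\mu=(1-t)(1-t/2)$ and integrate. The contribution to (7) is at least

$$
\tfrac{94}{105}\alpha+\tfrac78\gamma+\tfrac{23}{60}\chi\ \ge\ 2\ell\operatorname{tr}N_{\mathcal{HH}}-\tfrac12\alpha-0.52\,\gamma-0.4|\chi| .
$$

Adding (10) and using $2\operatorname{tr}N=\|N\|^2$ completes the proof. ∎

### B. Extremal endpoints

**Lemma 4.** *Fix $U$ and $x_1<\dots<x_n$. Among all $y$ with $\omega\le1$, the gain is maximized by one with the following property. There are continuous, piecewise smooth curves $z_\pm(s)=(x_\pm(s),y_\pm(s))$, $0\le s\le1$, which together contain all points $z_i=(x_i,y_i)$ and satisfy*

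$$
z_+-z_-=(a,-1/a),\qquad\dot z_\pm=\nu_\pm\,(a,1/a),\qquad\dot a/a=\nu_+-\nu_-,\tag{12}
$$

*with $a(s)>0$ and $\nu_\pm(s)\ge0$.*

*Proof.* Normalize $y_1=0$. The constraints $y_i-y_j\le1/(x_j-x_i)$, $i<j$, define a polyhedron that contains no line. Its recession directions are nondecreasing vectors. On these, the linear function $G$ is nonpositive by the rearrangement inequality for the doubly stochastic matrix $(U_{ij}^2)$, see [10]. Hence the maximum is attained at a vertex.

At a vertex, the pairs whose constraints are tight form a connected graph. Otherwise a component not containing index 1 could be shifted in both directions.

No index is both a left end and a right end of tight pairs, since the outer two indices would give $\omega\ge4$. Moreover, pairs $(i,l)$ and $(j,k)$ with $i<j<k<l$ cannot both be tight. Indeed, the constraints for $(i,k)$ and $(j,l)$ would give

$$
\frac1{x_l-x_i}+\frac1{x_k-x_j}\le\frac1{x_k-x_i}+\frac1{x_l-x_j},
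$$

contrary to the strict convexity of $1/x$.

Thus the tight pairs can be listed with both ends nondecreasing. By connectedness, consecutive pairs share an end. Let $z_-$ follow the left ends and $z_+$ the right ends. Between consecutive pairs, fix the shared end and move the other monotonically along the hyperbola $z_+-z_-=(a,-1/a)$. This motion satisfies (12). ∎

For such endpoints, give each index $i$ the *sign* of its curve and a time $s_i$ at which that curve is at $z_i$. Put $a_i:=a(s_i)$.

### C. A Poisson interpretation of the gain

Place $+$ marks and $-$ marks on $[0,1]$ according to independent Poisson processes with rates $\nu_+$ and $\nu_-$. Add $+$ marks at $s=-1$ and $s=2$. We use the following terms.

- A *run* is a maximal string of consecutive marks of equal sign.
- The marks with the sign of $i$ cut the line into open intervals. The one containing $s_i$ is the *cell* of $i$. Indices with the same sign and the same cell are *mates*.
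- A cell contains either no marks or exactly one run, of the opposite sign. Accordingly, $i$ is a *leaf* or a *hub* of that run.
- A mark *separates* $i$ and $j$ if it lies between $s_i$ and $s_j$ and neither index is a hub of its run.
- A separating mark *opposes* the ordered pair $(i,j)$ if it is $-$ and $s_i<s_j$, or if it is $+$ and $s_i>s_j$. Otherwise it *favors* $(i,j)$.

The separating marks, if there are any, are consecutive. They begin with the sign of the earlier index and end with the sign of the later one.

Let $\sigma_{ij}$ count the nonempty sets of opposing marks that lie within one run. Thus a run with $r$ opposing marks contributes $2^r-1$. Define

$$
b_{ij}=\begin{cases}\frac12&\text{if the signs of }i,j\text{ differ},\\0&\text{if both are }+\text{ and }s_i<s_j,\text{ or both are }-\text{ and }s_i>s_j,\\1&\text{otherwise}.\end{cases}
$$

Finally, set $k_{ij}=1$ for mates, including $i=j$, and $k_{ij}=b_{ij}+\sigma_{ij}$ for all other pairs.

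**Lemma 5.** $G(U)=\|N\|^2-\mathbb E\sum_{i,j}k_{ij}N_{ij}^2$.

*Proof.* By (12), there are functions $\phi_\pm$ with $\dot\phi_\pm=x_\mp\dot y_\pm$ and $\phi_--\phi_+=\frac12+x_-/a$. For points $z=(x,y)$ and $\tilde z=(\tilde x,\tilde y)$ of the curves, with corresponding values $\phi$ and $\tilde\phi$, put

$$
e(z,\tilde z):=1-x(\tilde y-y)+\tilde\phi-\phi .
$$

Then $e(z,z)=1$, and $e(z_+,z_-)=e(z_-,z_+)=\frac12$ at equal times. Double stochasticity gives $G=\sum N_{ij}^2\big(1-e(z_i,z_j)\big)$. It remains to show that $e(z_i,z_j)=\mathbb Ek_{ij}$.

Fix $i$. For $s\ge s_i$, put $\xi=(x_+-x_i)/a$ and $e_\pm=e(z_i,z_\pm(s))$. Differentiation gives

$$
\dot\xi=(1-\xi)\nu_++\xi\nu_-,\qquad\dot e_+=(\xi-1)\nu_+,\qquad\dot e_-=\xi\nu_- .\tag{13}
$$

Let $k_\pm(s)$ be the value of $k_{ij}$ for a hypothetical index $j$ of sign $\pm$ at time $s$. Let $\hat\xi$ start at $0$ if $i$ is $+$ and at $1$ if $i$ is $-$. Let it double at each $-$ mark and be reset to $1$ at each $+$ mark.

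By the definition of $k_{ij}$, a $+$ mark adds $\hat\xi-1$ to $k_+$ and a $-$ mark adds $\hat\xi$ to $k_-$, where $\hat\xi$ is read just before the mark. There are no other changes. Hence the expectations of $(\hat\xi,k_+,k_-)$ solve (13) with the same initial values as $(\xi,e_+,e_-)$.

For $e(z_\pm(s),z_i)$, replace $\xi$ by $a(y_--y_i)$. Both (13) and the jump rules then hold with $+$ and $-$ exchanged. ∎

Next, we compare the weights of Lemma 3 with $k_{ij}$. Let $\mathcal L$ be the set of leaves and $\mathcal H$ the set of hubs. Let $\mathcal E_{ij}$ be the event that $i,j$ are mates and all marks in their cell lie between $s_i$ and $s_j$. Define

$$
c_{ij}=\begin{cases}k_{ij}\,\mathbf 1\{i,j\in\mathcal L\}&\text{if }b_{ij}=1,\\ \sigma_{ij}+\mathbf 1\{\mathcal E_{ij}\}&\text{if }b_{ij}<1.\end{cases}
$$

Note that $c_{ij}\le k_{ij}$.

**Lemma 6.** $\dfrac{a_i}{a_j}\,\mathbb P(i,j\in\mathcal L)\le\mathbb Ec_{ij}$.

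*Proof.* Assume $s_i\le s_j$. The other case is identical with the signs exchanged. Let $v_\pm=\int_{s_i}^{s_j}\nu_\pm$, so that $a_i/a_j=e^{v_--v_+}$.

Let $\mathcal O$ be the event that the last mark before $s_i$ has the sign of $i$ and the first mark after $s_j$ has the sign of $j$. It holds whenever $i,j\in\mathcal L$, and it is independent of the marks in $[s_i,s_j]$.

Suppose $b_{ij}=1$. The case $i=j$ is trivial, so both indices are $-$. If $\mathcal O$ holds and $[s_i,s_j]$ has no $+$ mark, then both are leaves and $k_{ij}=2^r$, where $r$ counts the $-$ marks in the interval. Since $\mathbb E2^r=e^{v_-}$, we get $\mathbb Ec_{ij}\ge\mathbb P(\mathcal O)e^{v_--v_+}$, as required.

Suppose $b_{ij}<1$, and let $\mathcal M$ be the set of $-$ marks in $[s_i,s_j]$. If $\mathcal M=\emptyset$, the two indices can both be leaves only if both are $+$. In that case

$$
\frac{a_i}{a_j}\,\mathbb P(i,j\in\mathcal L,\ \mathcal M=\emptyset)=\mathbb P(\mathcal O)e^{-v_+}=\mathbb P(\mathcal E_{ij}).
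$$

For a nonempty finite set $\mathcal S\subset[s_i,s_j]$, let $g(\mathcal S)$ be the probability that both of the following hold:

- if $i$ is $+$, there is a $+$ mark in $(s_i,\min\mathcal S)$;
- if $j$ is $+$, there is a $+$ mark in $(\max\mathcal S,s_j)$.

Put $g(\emptyset)=0$. Then $\mathbb P(i,j\in\mathcal L,\ \mathcal M\ne\emptyset)\le\mathbb Eg(\mathcal M)$. Moreover,

$$
e^{v_-}\mathbb Eg(\mathcal M)=\mathbb E\sum_{\mathcal S\subset\mathcal M}g(\mathcal S),
$$

because both sides equal $\sum_r\frac1{r!}\int g\,d\nu_-^{\otimes r}$. Finally, $e^{-v_+}$ is at most the probability that $[\min\mathcal S,\max\mathcal S]$ has no $+$ mark. By independence, $e^{-v_+}g(\mathcal S)$ is at most the probability, given $\mathcal M$, that $\mathcal S$ is counted by $\sigma_{ij}$. Thus $(a_i/a_j)\,\mathbb Eg(\mathcal M)\le\mathbb E\sigma_{ij}$. ∎

### D. On the global optimality of the straight path

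**Theorem 1.** *For all diagonal $X,Y$ and all skew-symmetric $K$, of any size,*

$$
\operatorname{tr}(Xe^KYe^{-K})-\operatorname{tr}(XY)\le\frac{\omega}{2\log2}\,\|K\|^2.\tag{14}
$$

*Consequently $\kappa_{\rm glob}\le\omega/\log2$. For commuting endpoints, the straight path minimizes (1) if $\omega\le\kappa\log2$, and it is the unique minimizer if $\omega<\kappa\log2$.*

*Proof.* By continuity and scaling, it suffices to prove $\ell G\le\|K\|^2$ for the endpoints of Lemma 4. Apply Lemma 3 to the random partition into hubs and leaves, and take expectations. By Lemmas 5 and 6, it suffices to show, for each configuration of marks, that

$$
\begin{aligned}
\sum_{i,j}\big(k_{ij}+(\ell-1)(k_{ij}-c_{ij})\big)N_{ij}^2\ \ge\ &\frac12\|N_{\mathcal{HH}}\|^2\\
&+\sum_{i\in\mathcal H,\,j\in\mathcal L}\Big(0.26(N_{ij}^2+N_{ji}^2)+0.4|N_{ij}N_{ji}|\Big).
\end{aligned}\tag{15}
$$

First, let $\mathcal C$ be the set of hubs of one run, and put $M=N_{\mathcal{CC}}$. On $\mathcal C\times\mathcal C$ we have $k_{ij}=1$, and $c_{ij}$ is supported on a block $\mathcal C_1\times\mathcal C_2$. Here $\mathcal C_1$ and $\mathcal C_2$ are the hubs on the two sides of the run.

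Since $M_{\rm s}\succeq0$, we have $\langle M_{\rm s},DM_{\rm s}D\rangle\ge0$ for every diagonal sign matrix $D$. Hence its $\mathcal C_1\times\mathcal C_2$ block has norm at most $\frac12\|M_{\rm s}\|$, and

$$
\|N_{\mathcal C_1\mathcal C_2}\|^2\le\Big(\tfrac12\|M_{\rm s}\|+\tfrac1{\sqrt2}\|M_{\rm a}\|\Big)^2\le\tfrac13\|M_{\rm s}\|^2+2\|M_{\rm a}\|^2 .
$$

Therefore the terms of (15) indexed by $\mathcal C\times\mathcal C$ leave a surplus of at least

$$
(\ell-\tfrac12)\|M\|^2-(\ell-1)\|N_{\mathcal C_1\mathcal C_2}\|^2\ \ge\ \tfrac34\|M_{\rm s}\|^2.\tag{16}
$$

Next, we transfer this surplus to the other entries. For a mark of the run, let $F^2$ and $f^2$ be the sums of $N_{ij}^2$ over the pairs that it favors and opposes, respectively. Apply Lemma 2 with $\mathcal C$ as set 2, and with the remaining indices on the two sides of the mark as sets 1 and 3. This gives $F\le f+\|M_{\rm s}\|$. By the Cauchy–Schwarz inequality,

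$$
\tfrac34\|M_{\rm s}\|^2\ge\tfrac12F^2-\tfrac32f^2,\qquad
\tfrac38\|M_{\rm s}\|^2\ge\tfrac3{10}F^2-\tfrac32f^2 .
$$

Use the first inequality if the run has a single mark. Otherwise use the second for each of its two end marks.

The total surplus from (16) is then at least $\sum h_{ij}N_{ij}^2$. Here each opposing end mark contributes $-\frac32$ to $h_{ij}$. Each favoring end mark contributes $\frac12$ if its run has a single mark, and $\frac3{10}$ otherwise. For mates, $h_{ij}=0$.

Now let $i,j$ not be mates. Suppose that their separating marks meet $n_{\rm o}$ opposing runs and $n_{\rm f}$ favoring runs. These runs alternate, and the signs of the outermost ones show that $b_{ij}=\frac12(1+n_{\rm o}-n_{\rm f})$. The runs contribute to $\sigma_{ij}+h_{ij}$ as follows.

- An opposing run with $r$ separating marks contributes at least $2^r-1-\frac32\min(r,2)\ge-\frac12$.
- A favoring run that lies entirely between $s_i$ and $s_j$ contributes at least $\frac12$.
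- Any other favoring run is outermost and has $i$ or $j$ inside its span, necessarily as a leaf. It contributes $\frac3{10}$ if one of them is inside, and $0$ if both are.

Consequently, $k_{ij}+h_{ij}$ is at least $\frac12$ for two hubs, at least $\frac3{10}$ for a hub and a leaf, and at least $0$ for two leaves. Since $c_{ij}\le k_{ij}$, this settles all terms of (15) except those joining a hub to a leaf.

For those terms, put

$$
r_{ij}:=k_{ij}+h_{ij}+(\ell-1)(k_{ij}-c_{ij})-0.26\ \ge\ 0.04 .
$$

If the signs differ, then $k_{ij}-c_{ij}=\frac12$, so $r_{ij},r_{ji}>0.2$. If the signs agree, order the pair so that $b_{ij}=1$. The outermost separating runs then oppose $(i,j)$. Thus $k_{ij}+h_{ij}\ge\frac12$, $k_{ij}\ge2$ and $c_{ij}=0$, which give $r_{ij}\ge0.24+2(\ell-1)>1$.

In both cases $r_{ij}r_{ji}\ge0.04$, so $r_{ij}N_{ij}^2+r_{ji}N_{ji}^2\ge0.4|N_{ij}N_{ji}|$. This proves (15), and hence (14). The remaining claims follow from Lemma 1. ∎

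Since $\kappa<1$ and $1/\log2+1/3<1.78$, combining Theorem 1 with (5) gives the following.

**Corollary 1.** *For commuting endpoints of any dimension, the straight path is not optimal if $\kappa<\kappa_{\rm loc}$, and it is the unique minimizer if $\kappa\ge1.78\,\kappa_{\rm loc}$.*

## IV. Collective rotations

We now show that the constant in Theorem 1 is sharp. Define

$$
\hat\omega:=\max_j\,(x_j-\min_ix_i)(\max_iy_i-y_j)\ \ge\ \omega .
$$

Equality holds if a weakest mode of $P_0$ is a strongest mode of $P_1$. For $\hat\omega$, the best constant can be found in each dimension.

### A. On the dimension-dependent constants

For $m=n-1$ and $0\le c\le1$, define

$$
F_m(c):=4\int_0^1\log\frac{(1+t)^{m+1}}{(1+tc)^m+t(t+c)^m}\,\frac{dt}t,\qquad
C_n:=\sup_{0\le c<1}\frac{2m(1-c^2)}{F_m(c)} .
$$

**Lemma 7.** *We have $1=C_2=\dots=C_{10}<C_{11}<C_{12}<\cdots$, and $C_n\to1/\log2$.*

*Proof.* Differentiate $F_m$ in $c$, and substitute $t=\frac{1-r}{1+r}$ and $c=\frac{1-\tau}{1+\tau}$. This gives $dF_m/dc=-4mI_m(c)$, where

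$$
I_m(c)=\int_0^1\frac{(1+\tau)\,dr}{1+\tau r^2+(1+\tau)\,r\tanh\big((m-1)\operatorname{artanh}(\tau r)\big)} .
$$

Since $F_m(1)=0$,

$$
C_{m+1}=\sup_{0\le c<1}\frac{\int_c^1u\,du}{\int_c^1I_m(u)\,du}.\tag{17}
$$

The ratio tends to $1$ as $c\to1$.

If $m\le9$, the hyperbolic tangent is at most $8\tau r$. Jensen's inequality then gives

$$
I_m(c)\ge\frac{1+\tau}{1+3\tau+\frac83\tau^2}\ge\frac{1-\tau}{1+\tau}=c .
$$

Hence $C_{m+1}=1$.

For any $m$, we have $I_m(c)-c=\frac{9-m}3\tau+O(\tau^2)$. So for $m\ge10$ the supremum in (17) exceeds $1$ and is attained at some $c<1$. At such a point $I_m$ strictly decreases with $m$, which proves the strict inequalities.

Finally, for $0<c<1$, the sequence $I_m(c)$ decreases to $\log(1+c)/c$. This limit is at least $\log2$ and tends to $\log2$ as $c\to1$. Thus (17) tends to $1/\log2$. ∎

### B. Optimal bounds in each dimension

**Theorem 2.** *Commuting endpoints of dimension $n$ satisfy $\kappa_{\rm glob}\le C_n\hat\omega$. For every $w>0$, there are diagonal endpoints of dimension $n$ with $\omega=\hat\omega=w$ and with $\kappa_{\rm glob}$ arbitrarily close to $C_nw$. In these examples, the weakest mode of $P_0$ is the strongest mode of $P_1$.*

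*Proof.* Put $u_j=x_j-\min_ix_i$ and $v_j=\max_iy_i-y_j$. Then

$$
G=\sum_jv_j\Big(u_j-\sum_iU_{ij}^2u_i\Big).
$$

Now let $\mathcal L$ be the set of $j$ for which the bracket is positive. On this set $u_j>0$, so $|\mathcal L|\le m$. Let $c_k$ be the moduli of the eigenvalues of $T=U_{\mathcal{LL}}$, padded with ones to a list of length $m$, and let $c$ be their mean.

We use $v_j\le\hat\omega/u_j$, followed by Schur's inequality $\sum|\lambda_k(M)|^2\le\|M\|^2$ for a matrix $M$ similar to $T$. This gives

$$
G\le\hat\omega\Big(|\mathcal L|-\sum_{i,j\in\mathcal L}\frac{u_i}{u_j}U_{ij}^2\Big)\le\hat\omega\sum_{k=1}^m(1-c_k^2)\le\hat\omega\,m(1-c^2).\tag{18}
$$

Let $\Pi$ be the coordinate projection onto $\mathcal L$. Computing $\det(U+\Pi/t)$ by a Schur complement, and also as $\det(I+U'\Pi/t)$, gives

$$
\det\Theta=\frac{\det(tI+T)}{\det(I+tT)}.\tag{19}
$$

The eigenvalues of $\Theta$ lie in the closed unit disk, and $(1+tp)(1+tq)\le(1+t)(1+tpq)$ for $p,q\in[0,1]$. Hence

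$$
\det(I+t\Theta)\le(1+t)^{m-|\mathcal L|}\big(1+t|\det\Theta|\big).
$$

By (8), (19) and the arithmetic-geometric mean inequality,

$$
\det(I+tU)\le\prod_{k=1}^m(1+tc_k)+t\prod_{k=1}^m(t+c_k)\le(1+tc)^m+t(t+c)^m.\tag{20}
$$

Thus $\|K\|^2\ge F_m(c)$ by (7). Together with (18) and Lemma 1, this proves the upper bound.

For sharpness, index the modes by $0,\dots,m$ and fix $0\le c<1$. Let $U=R_1\cdots R_m$, where $R_j$ rotates the plane $(0,j)$ by $\arccos c$. With $\mathcal L=\{1,\dots,m\}$, the matrix $T$ is upper triangular with diagonal entries $c$, and $\Theta$ is a scalar. So (20) is an equality, and $U=e^K$ for some $K$ with $\|K\|^2=F_m(c)$.

For $\Lambda>1$, choose

$$
x_0=y_0=0,\qquad x_j=\delta w\Lambda^j,\qquad y_j=-\Lambda^{-j}/\delta\qquad(1\le j\le m).\tag{21}
$$

Then $\omega=\hat\omega=w$ and

$$
G=w\Big(m-\sum_{i,j\ge1}U_{ij}^2\Lambda^{i-j}\Big)\ge wm(1-c^2-1/\Lambda).
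$$

Apply Lemma 1 with $\delta\to0$, let $\Lambda\to\infty$, and take the supremum over $c$. ∎

**Corollary 2.** *Fix any $\epsilon>0$.*

1. *For every $\beta>\log2$, there are commuting endpoints, in some dimension, with $\omega\le\beta\kappa$ for which the straight path is not optimal.*
2. *For every $n\ge11$, there are diagonal endpoints for which the straight path is a strict local minimizer but not a global one, although it is the unique global minimizer on every proper subset of the modes.*

*Proof.* For the first claim, choose $n$ with $\beta C_n>1$ and apply Theorem 2 with $w=\beta\kappa$.

For the second, choose $w$ with $C_{n-1}w<\kappa<C_nw$, and take endpoints from Theorem 2 with $\kappa_{\rm glob}>\kappa$. By (5), $\kappa_{\rm loc}\le w<\kappa$. Deleting modes does not increase $\hat\omega$, so every proper subsystem has threshold at most $C_{n-1}w<\kappa$. ∎

## V. Example

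The experiment in [1] uses $P_0=\operatorname{diag}(1,2)$ and $P_1=\operatorname{diag}(2,1)$. Here $p=q=\frac12\log2$, so $\kappa_{\rm loc}=p\tanh p=\frac16\log2$.

For $0\le\theta\le\pi/2$, equation (6) gives $\Phi=2r^2$ with $\sinh r=\sinh p\cos\theta$. Since $r/\cosh r$ increases on $[0,p]$,

$$
-\frac{d\Phi}{d\theta}=\frac{4r\sinh p\,\sin\theta}{\cosh r}\le4\kappa_{\rm loc}\,\theta .
$$

The function $\Phi$ is even and $\pi$-periodic in $\theta$, so $\kappa_{\rm glob}=\kappa_{\rm loc}$. The straight path is therefore optimal exactly when

$$
\epsilon\ \ge\ \frac{\log2}{6-\log2}=0.1306\ldots,
$$

which identifies the transition observed numerically in [1].

## VI. Discussion

For commuting endpoints, we have shown that the crossing pairs determine the onset of rotation up to a factor that does not depend on the dimension. The remaining factor reflects a collective effect. In (21), one mode overtakes all the others, and the plane rotations that carry out these exchanges become cheaper when they are composed.

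The metric (2) is a kernel metric in the sense of Hiai and Petz [2], see also [3]. They showed that a path with fixed eigenvectors is shortest between commuting matrices for all monotone metrics, a class that does not contain (2). A competition between scaling and rotation also appears in the framework of Jung, Schwartzman and Groisser [4], whose explicit computations concern dimensions two and three. Sabbagh et al. [5] study related steering problems with symmetric system matrices, for which they prove existence and note that uniqueness is not guaranteed.

For $\omega=0$, inequality (14) reduces to the rearrangement argument behind the Hoffman–Wielandt theorem [10]. Products of plane rotations like those in Theorem 2 are familiar from the theory of unitary Hessenberg matrices [11]. To our knowledge, inequality (14) and the constants $C_n$ are new.

Our results do not give $\kappa_{\rm glob}$ in closed form for arbitrary endpoints. The constant $C_n$ is optimal for $\hat\omega$, but we have not proved that $\kappa_{\rm glob}\le C_n\omega$ in each fixed dimension. We also do not claim that 11 is the smallest dimension in which $\kappa_{\rm glob}>\kappa_{\rm loc}$ can occur. Finally, the endpoints (21) are very ill-conditioned, and the size of the collective effect under a bound on the condition numbers remains to be determined.
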